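# The mean ergodic theorem for isometries of complete CAT(0) spaces holds along the primes and can fail along the squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an isometry with a fixed point of a complete CAT(0) space. We prove that the Karcher means and the inductive means of $T^{a_1}x,\dots,T^{a_N}x$ converge strongly when $a_n$ is the $n$-th prime. In contrast, for every integer polynomial $P$ of degree at least two there is an example, in a finite-dimensional complex that is not locally compact, in which no Cesàro type mean along $a_n=P(n)$ is even Δ-convergent. For random sequences whose inclusion probabilities are regularly varying of index $-\alpha$, $0\le\alpha<1$, the first behaviour occurs almost surely if $\alpha=0$ and the second if $\alpha>0$. The positive results follow from a transference theorem for asymptotically nonexpansive mappings with a bounded orbit. The counterexamples rest on an acute CAT(1) metric, which we construct on the proper part of an arbitrary lattice of finite height.

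*Keywords:* CAT(0) space, Cesàro type mean, mean ergodic theorem, asymptotically nonexpansive mapping, prime numbers, lattice.

*2020 MSC:* 47H25, 47H09, 53C23, 37A44.

## 1. Introduction

Let $C$ be a closed convex subset of a complete CAT(0) space $(X,d)$. A mapping $T:C\to C$ is *asymptotically nonexpansive* if there are numbers $k_n\ge1$ with $k_n\to1$ and $d(T^nx,T^ny)\le k_nd(x,y)$ for all $x,y\in C$. By an *isometry* we mean a distance-preserving self-mapping. We write $F(T)$ for the set of fixed points.

Points $y_1,\dots,y_N\in X$ can be averaged in several ways. Their *Karcher mean* minimizes $\sum_n d^2(\cdot,y_n)$. Their *inductive mean* is given by

$$S_1=y_1,\qquad S_n=\tfrac{n-1}{n}S_{n-1}\oplus\tfrac1n y_n. \tag{1.1}$$

More generally, we call $M$ a *Cesàro type mean* of these points if

$$\Phi(M)\le\frac1N\sum_{n=1}^N\Phi(y_n)\quad\text{for every continuous convex }\Phi:X\to\mathbb R. \tag{1.2}$$

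This covers the Karcher mean and every bracketing of $\frac1N\bigoplus_n y_n$.

In Hilbert spaces, Baillon [4] extended von Neumann's mean ergodic theorem, with weak convergence, to nonexpansive mappings. Shimizu and Takahashi [25] used Cesàro means to approximate fixed points of asymptotically nonexpansive mappings. Chang, Wen and Yao [14] brought the means $\frac1{n+1}\bigoplus_jT^jx$ into a proximal point algorithm in CAT(0) spaces.

Mean ergodic theorems in CAT(0) spaces have been proved for distance convex mappings by Liimatainen [21], and for affine mappings or under the condition $(\overline{Q_4})$ by Khatibzadeh and Pouladi [19, 20]. For CAT(0)-valued functions on measure-preserving systems, see [1, 2].

The argument in [14] uses a many-point inequality, (2.9) of that paper, which controls a mean through the pairwise distances of the points. In Hilbert spaces such control underlies the spectral theory of ergodic averages. It is the reason why the means of an isometry with a fixed point also converge along polynomials, along the primes and along sparse random sequences (see [6, 7]). The inequality is not valid in general CAT(0) spaces: for the three tips of a tripod, tested at its center, its right side is negative. One is led to ask whether its consequences survive.

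**Question.** Along which sequences of times does the mean ergodic theorem hold in all complete CAT(0) spaces? Are they the same as in Hilbert spaces?

We call a sequence $\{a_n\}$ of positive integers *good* if, for every isometry $T$ with a fixed point of a complete CAT(0) space and every point $x$, the Karcher means and the inductive means of $T^{a_1}x,\dots,T^{a_N}x$ converge strongly to one and the same point.

We call a sequence $\{a_n\}$ of integers *bad* if there are a finite-dimensional complete CAT(0) polyhedral complex, a surjective isometry $T$ with a fixed point, and a point $x$, such that no sequence of Cesàro type means of $T^{a_1}x,\dots,T^{a_N}x$ Δ-converges.

Our aim is to show that the second question has a negative answer, and to settle the first for the classical sequences above. We prove the following.

1. The positive integers and the primes are good (Corollary 3.3).
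2. For every $P\in\mathbb Z[z]$ of degree at least two, $\{P(n)\}$ is bad (Corollary 5.4).
3. Select each $n\in\mathbb N$ independently with probability $n^{-\alpha}/L(n)\in(0,1]$, where $L$ is slowly varying and $0\le\alpha<1$. The resulting sequence is almost surely good if $\alpha=0$ and almost surely bad if $\alpha>0$ (Corollaries 3.3 and 5.2).

The replacement for pairwise distances is that $m$-point samples determine the variance of a measure on a set of diameter one up to an error $2/m$. This gives a transference theorem for asymptotically nonexpansive mappings with a bounded orbit, with no summability assumption on $k_n-1$ (Theorem 3.1).

For linear operators on Banach spaces, counterexamples along subsequences can be obtained by renorming; see Müller and Tomilov [24], and also [15]. That device is unavailable here, since a CAT(0) Banach space is a Hilbert space. We therefore construct new CAT(0) spaces from lattices (Theorem 4.1).

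Brady and McCammond [10] introduced the orthoscheme metric on a graded poset. It is CAT(0) for modular lattices [13], but not for all lattices [18]. Haettel [17] showed that its $\ell^\infty$ version is injective for all bounded graded lattices. We show that, after a change of shapes depending only on the height, the diagonal link of every lattice of finite height is CAT(1), with all edges still shorter than $\pi/2$.

## 2. Preliminaries

A geodesic space is CAT(0) exactly when

$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y) \tag{2.1}$$

for all $x,y,z$ and $t\in[0,1]$. A bounded sequence *Δ-converges* to $x$ if $x$ is the asymptotic center of each of its subsequences.

For a finitely supported probability measure $\mu$ on a complete CAT(0) space, put $\mathcal F_\mu(y)=\int d^2(y,z)\,d\mu(z)$ and $V(\mu)=\inf\mathcal F_\mu$.

**Lemma 2.1** ([26]). *The function $\mathcal F_\mu$ has a unique minimizer $b(\mu)$. It lies in the closed convex hull of the support and satisfies Jensen's inequality. Moreover,*

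$$\mathcal F_\mu(y)\ge V(\mu)+d^2(y,b(\mu)), \tag{2.2}$$

*and $d(b(\mu),b(\nu))\le\int d(z,z')\,d\pi(z,z')$ for every coupling $\pi$ of $\mu$ and $\nu$.*

In particular, for measures carried by a set of diameter at most one, $b$ and $V$ are 1-Lipschitz for the $\ell^1$ distance.

**Lemma 2.2** ([3]). *In a complete CAT(0) space, a decreasing sequence of nonempty bounded closed convex sets has a common point. A continuous strongly convex function has a unique minimizer on each nonempty closed convex set. A closed convex set contains the Δ-limits of its sequences.*

In a Euclidean cone with apex $o$, write $\|y\|=d(o,y)$ and $\langle y,z\rangle=\frac12(\|y\|^2+\|z\|^2-d^2(y,z))$. For a unit vector $\xi$ we have

$$\langle y,\xi\rangle=\lim_{R\to\infty}\big(R-d(y,R\xi)\big). \tag{2.3}$$

Thus $\langle\cdot,\xi\rangle$ is 1-Lipschitz, and it is concave if the cone is CAT(0). If a nonexpansive mapping $\pi$ fixes the ray through $\xi$ pointwise, then (2.3) gives

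$$\langle\pi y,\xi\rangle\ge\langle y,\xi\rangle. \tag{2.4}$$

A *closed geodesic* will mean a nonconstant closed local geodesic.

**Lemma 2.3** ([11, Chapters I.7, II.1, II.3, II.5, II.11]). *Let $\Sigma$ be a piecewise spherical simplicial complex with finitely many shapes.*

(a) *$\Sigma$ is complete, and each geodesic segment consists of finitely many pieces lying in simplices. Points at distance at most $\ell$ are joined by a shortest path whose number of pieces is bounded in terms of $\ell$ and the shapes.*

(b) *If all vertex links are CAT(1) and no closed geodesic is shorter than $2\pi$, then $\Sigma$ is CAT(1).*

(c) *$\Sigma$ is CAT(1) if and only if its Euclidean cone is CAT(0). Spherical joins of CAT(1) spaces are CAT(1). In a CAT(1) space, local geodesics of length at most $\pi$ are minimizing.*

(d) *Gluing CAT(0) spaces along a complete convex subset gives a CAT(0) space.*

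Put $e(\theta)=e^{2\pi i\theta}$ and $\widehat u_N(\theta)=\sum_{n\le N}u(n)e(n\theta)$ for $u:\mathbb N\to\mathbb R$. Let $\kappa(q)$ denote the Möbius function divided by Euler's function $\varphi(q)$.

**Lemma 2.4** ([27, Theorem 3.1 and Lemma 3.1]). *Let $f(n)=\log n$ for prime $n$, and $f(n)=0$ otherwise. Fix $B>0$ and put $R=(\log N)^B$. On each major arc $|\theta-a/q|\le R/N$, where $q\le R$ and $(a,q)=1$,*

$$\widehat f_N(\theta)=\kappa(q)\,\widehat 1_N(\theta-a/q)+O\big(Ne^{-c\sqrt{\log N}}\big)$$

*for some $c>0$. Outside the major arcs, $\widehat f_N(\theta)=O(N(\log N)^{4-B/2})$.*

**Lemma 2.5** (Broberg [12]; see [16, Theorem 2.6]). *Let $Z\subset\mathbb P^M$ be an irreducible variety over $\mathbb Q$ of dimension $k\ge1$ and degree $D$, and let $\varepsilon>0$. Its rational points of height at most $N$ lie on $O(N^{(k+1)D^{-1/k}+\varepsilon})$ hypersurfaces of degree $O(1)$, none of which contains $Z$. The implied constants depend only on $M$, $D$ and $\varepsilon$.*

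## 3. Strong convergence theorem for Cesàro type means along the primes in CAT(0) spaces

For $u:\mathbb N\to\mathbb R$ and $2<p<\infty$, define the seminorm

$$[u]_p=\limsup_{N\to\infty}N^{1/p-1}\|\widehat u_N\|_{L^p[0,1]}.$$

A weight $f:\mathbb N\to[0,\infty)$ is *nearly periodic* if there are periodic weights $g_j\ge0$ of mean one such that $[f-g_j]_p\to0$ for every $p>2$.

Recall that $\|\widehat1_N\|_{L^r}\le C_rN^{1-1/r}$ for $r>1$. Hence periodic weights, and therefore nearly periodic ones, have finite seminorms. Hölder's inequality applied to $\int\widehat u_N\overline{\widehat1_N}$ gives $\limsup|N^{-1}\sum_{n\le N}u(n)|\le C_p[u]_p$. So a nearly periodic weight has mean one.

Fix $\beta\in[0,1)$. Let $\mu_N^f$ be the probability measure on $I_N=(\beta N,N]\cap\mathbb N$ proportional to $f$. Given $T$ and $x$, we identify measures on $\mathbb N$ with their images under $n\mapsto T^nx$.

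**Theorem 3.1.** *Let $C$ be a closed convex subset of a complete CAT(0) space, let $T:C\to C$ be asymptotically nonexpansive, and let $x\in C$ have a bounded orbit. If $f$ is nearly periodic with approximants $g_j$, then for every $\beta\in[0,1)$,*

$$\lim_{j\to\infty}\limsup_{N\to\infty}d\big(b(\mu_N^f),b(\mu_N^{g_j})\big)=0.$$

*Proof.* Rescale so that the orbit, and hence its closed convex hull, has diameter at most one. Fix $m\ge2$. For $\mathbf n\in\mathbb N^m$ put $U(\mathbf n)=V(\frac1m\sum_i\delta_{n_i})\in[0,1]$, and put $U=1$ on tuples with a nonpositive entry. Let $\mathbf 1=(1,\dots,1)$. Applying $T^l$ to the barycenter shows that

$$U(\mathbf n+l\mathbf1)\le U(\mathbf n)+k_l^2-1\qquad(l\ge1). \tag{3.1}$$

**(I)** We begin by showing that every finitely supported $\mu$ satisfies

$$V(\mu)-\frac2m\le\int U\,d\mu^{\otimes m}\le V(\mu). \tag{3.2}$$

This is the stability argument of Bousquet and Elisseeff [9]. The upper bound follows by testing at $b(\mu)$.

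For the lower bound, let $Y_1',Y_1,\dots,Y_m$ be independent orbit points with law $\mu$. Let $b$ and $b'$ be the Karcher means of $Y_1,Y_2,\dots,Y_m$ and of $Y_1',Y_2,\dots,Y_m$. Then $d(b,b')\le1/m$ by Lemma 2.1, and $b'$ is independent of $Y_1$. By symmetry,

$$\int U\,d\mu^{\otimes m}=\mathbb E\,d^2(b,Y_1)\ge\mathbb E\,d^2(b',Y_1)-\frac2m\ge V(\mu)-\frac2m.$$

**(II)** We next compare samples up to a small translation. Let $p=2m/(m-1)$, and let $u_1,\dots,u_m$ be real functions supported in $[1,N]$. Put $R_i(r)=\sum_nu_i(n)u_i(n+r)$. Let $h$ range over the vectors of $\mathbb Z^m$ with $h_1=0$. Expanding the square and using the Hölder and Hausdorff–Young inequalities, we get

$$\sum_h\Big(\sum_n\prod_iu_i(n+h_i)\Big)^2=\sum_r\prod_iR_i(r)\le\prod_i\|R_i\|_{\ell^m}\le\prod_i\|\widehat{(u_i)}_N\|_{L^p}^2.$$

At most $(2N)^{m-1}$ vectors $h$ contribute, and $m/p=(m-1)/2$. Therefore

$$\sum_h\Big|\sum_n\prod_iu_i(n+h_i)\Big|\le2^m\prod_iN^{1/p}\|\widehat{(u_i)}_N\|_{L^p}. \tag{3.3}$$

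Let $g\ge0$ be periodic of mean one, and write $\mu=\mu_N^f$, $\nu=\mu_N^g$. Split $I_N$ into $J$ intervals with at most $\lceil N/J\rceil$ elements each. Let $\chi(\mathbf n)$ record the interval containing $n_1$ and the differences $n_i-n_1$.

Write $\mu^{\otimes m}-\nu^{\otimes m}$ as a telescoping sum of $m$ tensor products, each with one factor $\mu-\nu$. Apply (3.3) with the first factor restricted to each of the $J$ intervals. By M. Riesz's theorem, restriction to an interval multiplies the $L^p$ norm of a Fourier transform by at most $C_p$. The normalizing sums of $\mu$ and $\nu$ are both asymptotic to $(1-\beta)N$. Consequently

$$\limsup_{N}\|\chi_*\mu^{\otimes m}-\chi_*\nu^{\otimes m}\|_1\le KJ([f]_p+[g]_p)^{m-1}[f-g]_p=:\tau. \tag{3.4}$$

Here and in the next step, $K$ denotes constants depending only on $m$ and $\beta$.

**(III)** We now compare variances. By (3.4), we can couple $\mathbf n\sim\mu^{\otimes m}$ and $\mathbf n'\sim\nu^{\otimes m}$ so that, outside an event of probability at most $\tau+o(1)$, we have $\mathbf n=\mathbf n'+l\mathbf1$ for some $|l|\le N/J$.

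Choose a multiple $\ell$ of the period of $g$ in $[2N/J,3N/J]$. Outside the same event, (3.1) gives, uniformly,

$$U(\mathbf n'+\ell\mathbf1)-o(1)\le U(\mathbf n)\le U(\mathbf n'-\ell\mathbf1)+o(1).$$

By periodicity, the laws of $\mathbf n'\pm\ell\mathbf1$ are within $K/J+o(1)$ of $\nu^{\otimes m}$ in $\ell^1$. Together with (3.2), this yields

$$\limsup_N|V(\mu)-V(\nu)|\le\frac2m+\frac KJ+\tau. \tag{3.5}$$

Take $g=g_j$ and let first $j$, then $J$, then $m$ tend to infinity. The left side of (3.5) tends to zero.

**(IV)** Estimate (3.5) also applies with $(f+g_j)/2$ in place of $f$. The corresponding measure is within $o(1)$ of $(\mu+\nu)/2$. So $\limsup_N|V(\frac{\mu+\nu}2)-V(\nu)|\to0$ as $j\to\infty$. Finally, applying (2.2) to $\mu$ and to $\nu$ at $y=b(\frac{\mu+\nu}2)$ gives

$$\tfrac14d^2(b(\mu),b(\nu))\le V\big(\tfrac{\mu+\nu}2\big)-\tfrac12V(\mu)-\tfrac12V(\nu),$$

and the theorem follows. □

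**Theorem 3.2.** *Let $A=\{a_1<a_2<\cdots\}\subset\mathbb N$. If $f=L1_A$ is nearly periodic for some positive slowly varying function $L$, then $\{a_n\}$ is good.*

*Proof.* Let $T$ be an isometry of $X$ with a fixed point, and assume that the orbit of $x$ has diameter at most one. We may suppose that $T$ is surjective. Indeed, $T$ extends to a surjective isometry of the completed direct limit of $X\xrightarrow{T}X\xrightarrow{T}\cdots$. This is a CAT(0) space containing $X$ as a closed convex subset, so the means do not change.

**(I)** We first treat a weight $g\ge0$ of mean one and period $W$. Put $S=T^W$ and

$$\psi(y)=\frac1W\sum_{n=1}^Wg(n)d^2(y,T^nx),\qquad\psi_l(y)=\frac1l\sum_{i=0}^{l-1}\psi(S^{-i}y).$$

Thus $\psi_l=\mathcal F_\nu$ for the measure $\nu$ on $[1,lW]$ proportional to $g$. Let $x_g$ minimize $\psi$ on the nonempty closed convex set $F(S)$. Then $v_l:=\min\psi_l\le\psi_l(x_g)=\psi(x_g)$. We claim that $v_l\to\psi(x_g)$.

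Let $c>\liminf v_l$, and set $K_m=\{y:\psi_l(y)\le c\text{ for all }l\le m\}$. Suppose $K_m$ is empty. Then, as in the usual proof of the maximal ergodic theorem, every sequence $(\psi(S^{-i}y))_{i\ge0}$ can be cut into consecutive blocks of length at most $m$ with average greater than $c$. This gives $v_l\ge c(1-m/l)$ for all $l$, contrary to the choice of $c$.

By Lemma 2.2 the sets $K_m$ have a common point, so $\Psi=\limsup_l\psi_l$ has infimum at most $c$. The function $\Psi$ is continuous, strongly convex and $S$-invariant. Its unique minimizer therefore lies in $F(S)$, where $\Psi=\psi$. Hence $\psi(x_g)\le c$, which proves the claim.

By (2.2), the minimizers of $\psi_l$ converge to $x_g$. Up to $o(1)$ in $\ell^1$, the measure $\mu_N^g$ is a translate by a multiple of $W$ of one of the measures $\nu$, with $l\to\infty$. Since $Sx_g=x_g$, we obtain $b(\mu_N^g)\to x_g$ for every $\beta$.

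**(II)** Theorem 3.1 now shows that $\{x_{g_j}\}$ is a Cauchy sequence, and that its limit $x^*$ satisfies $b(\mu_N^f)\to x^*$ for every $\beta$.

For $\beta>0$ we have $L(n)/L(N)\to1$ uniformly on $I_N$. Thus $\mu_N^f$ is within $o(1)$ of the uniform measure on $A\cap I_N$, and $|A\cap I_N|\sim(1-\beta)N/L(N)$. Summing over dyadic intervals, with Potter's bounds [5, Theorem 1.5.6], gives $|A\cap[1,N]|\sim N/L(N)$.

Let $\lambda>1$, and take $\beta=1/\lambda$ and $N=a_{\lfloor\lambda M\rfloor}$. Then $A\cap I_N$ and $\{a_n:M<n\le\lambda M\}$ differ in $o(M)$ elements. Writing $y_n=T^{a_n}x$, we conclude that

$$\text{the Karcher mean }b_{M,\lambda}\text{ of }(y_n)_{M<n\le\lambda M}\text{ tends to }x^*\text{ as }M\to\infty. \tag{3.6}$$

The uniform measures on $[1,N]$ and on $(N/\lambda,N]$ are within $2/\lambda+o(1)$ of each other. Letting $\lambda\to\infty$, we see that the Karcher means of $y_1,\dots,y_N$ converge to $x^*$.

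**(III)** For the inductive means we use a telescoping estimate in the manner of [22, 26]. Put $\delta_n=d^2(y_n,x^*)-d^2(y_n,S_{n-1})\in[-1,1]$. By (2.1),

$$n\,d^2(S_n,x^*)\le(n-1)d^2(S_{n-1},x^*)+\delta_n+\tfrac1n,$$

so

$$d^2(S_N,x^*)\le\frac1N\sum_{n=2}^N\delta_n+\frac{1+\log N}N. \tag{3.7}$$

For $M<n\le\lambda M$, the points $S_{n-1}$ stay within $\lambda-1$ of $S_{\lfloor M\rfloor}$. By the minimizing property of $b_{M,\lambda}$, the average of $\delta_n$ over this window is at most $2d(x^*,b_{M,\lambda})+2(\lambda-1)$.

Split the sum in (3.7) into the windows $(\lambda^{-i-1}N,\lambda^{-i}N]$ and use (3.6). We obtain $\limsup d^2(S_N,x^*)\le2(\lambda-1)$. Now let $\lambda\to1$. □

**Corollary 3.3.** *The positive integers and the primes are good. If each $n$ is selected independently with probability $1/L(n)\le1$, where $L$ is slowly varying, the resulting sequence is almost surely good.*

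*Proof.* For the integers take $f=1$.

For the primes take $f$ as in Lemma 2.4. What follows is the standard circle method computation behind Bourgain's restriction estimate [8]. Let $W$ be the product of the primes up to $j$, and put

$$g_j(n)=\frac W{\varphi(W)}1_{(n,W)=1}=\sum_{q\mid W}\kappa(q)\sum_{\substack{a\bmod q\\(a,q)=1}}e(-an/q).$$

Fix $j$ and $p>2$, and let $u=f-g_j$. Outside the major arcs the transform of $g_j$ is $O_W(N/R)$, and Parseval's identity gives $\|\widehat u_N\|_{L^2}^2=O_W(N\log N)$. If $B$ is large in terms of $p$, the minor arcs therefore contribute $o(N^{p-1})$ to $\|\widehat u_N\|_{L^p}^p$.

On the major arc at $a/q$, the transform of $g_j$ is $1_{q\mid W}\,\kappa(q)\widehat1_N(\theta-a/q)+O_W(R)$. The major arcs have total measure $O(R^3/N)$, so all error terms are negligible. Hence

$$[f-g_j]_p^p\le C_p\sum_{q\nmid W}\varphi(q)|\kappa(q)|^p\le C_p\sum_{q>j}\varphi(q)^{1-p}.$$

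This tends to zero as $j\to\infty$, because $p>2$.

For the random set $A$, the variables $u(n)=L(n)1_A(n)-1$ are independent and centered, and for $n\le N$ they are bounded by $N^{o(1)}$. Apply Hoeffding's inequality at $N^2$ equally spaced values of $\theta$, and then the Borel–Cantelli lemma. Almost surely, $\sup_\theta|\widehat u_N(\theta)|\le N^{1/2+o(1)}$. On this event $[u]_p=0$ for all $p>2$, and we may take $g_j=1$. □

## 4. CAT(0) cones over lattices of finite height

An *$n$-lattice* is a poset $\mathcal P$ with a strictly increasing level function $r:\mathcal P\to\{1,\dots,n\}$, such that adjoining a least element $\hat0$ and a greatest element $\hat1$ produces a lattice. Since chains are finite, it is enough that any two elements with a common lower bound in $\mathcal P$ have a greatest one. The property passes to down-sets, up-sets, the opposite poset and ultraproducts.

For $\mathbf q\in[0,\frac12]^{n-1}$, choose unit vectors $u_1,\dots,u_n\in\mathbb R^n$ with

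$$\langle u_i,u_j\rangle=q_iq_{i+1}\cdots q_{j-1}\qquad(i<j). \tag{4.1}$$

They are linearly independent, since $u_{i+1}$ is $q_iu_i$ plus a nonzero vector orthogonal to $u_1,\dots,u_i$.

To each chain $\sigma\subset\mathcal P$ attach the Euclidean cell $\{\sum_{a\in\sigma}y_ae_a:y_a\ge0\}$, in which $e_a$ is a copy of $u_{r(a)}$. Gluing these cells along common faces gives a space $X(\mathcal P,\mathbf q)$. It is the Euclidean cone over the piecewise spherical complex $\Sigma(\mathcal P,\mathbf q)$ of its unit vectors.

If all $q_i$ are positive, every nonzero vector in a cell containing $e_a$ makes an acute angle with $e_a$. Thus in this case

$$\text{the closed star of a vertex contains no pair of opposite unit vectors.} \tag{4.2}$$

**Theorem 4.1.** *For every $n$ there is $\mathbf q\in(0,\frac12]^{n-1}$ such that $X(\mathcal P,\mathbf q)$ is a complete CAT(0) space for every $n$-lattice $\mathcal P$.*

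We need one lemma, which does not assume any curvature bound.

**Lemma 4.2.** *Let $\mathbf q\in(0,\frac12]^{n-1}$. Let $I$ be a down-set of an $n$-lattice $\mathcal P$ such that, for each $a\in\mathcal P$, the set $\{b\in I\cup\{\hat0\}:b\le a\}$ has a greatest element $a^I$. Then there is a nonexpansive retraction $\pi:X(\mathcal P,\mathbf q)\to X(I,\mathbf q)$, linear on cells, with $\pi e_a=o$ whenever $a^I=\hat0$. If $\pi$ preserves the length of a segment in a cell, all coordinates $y_a$ with $a\notin I$ are constant on that segment.*

*Proof.* Choose positive $t_1,\dots,t_n$ with $t_i/t_{i+1}=q_i^2\le\frac14$. Put $t(a)=t_{r(a)}$ and $[a]=\sqrt{t(a)}\,e_a$, with $t(\hat0)=0$ and $[\hat0]=o$. Within a cell, $\langle[a],[b]\rangle=t(a)$ for $a\le b$. So for $\hat0=a_0\le a_1\le\dots\le a_k$ and real $z_l$,

$$\Big\|\sum_{l=1}^kz_l[a_l]\Big\|^2=\sum_{l=1}^k\big(t(a_l)-t(a_{l-1})\big)(z_l+\dots+z_k)^2. \tag{4.3}$$

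Define $\pi[a]=[a^I]$ and extend linearly on cells. Consider a strictly increasing chain, and replace each $a_l$ in (4.3) by $a_l^I$. If $a_l\in I$, the $l$-th coefficient is unchanged. If $a_l\notin I$, it strictly decreases, because

$$t(a_l^I)\le\tfrac14t(a_l)<\tfrac34t(a_l)\le t(a_l)-t(a_{l-1}).$$

The indices with $a_l\notin I$ form a final segment. Equality of norms therefore forces $z_l=0$ for all of them. □

Reversing the order and the levels gives the same statement for up-sets.

*Proof of Theorem 4.1.*

**(I)** We start with the links. Fix a level $l$ and put $g_i=\langle u_i,u_l\rangle$. Project the vectors $u_i$, $i\ne l$, onto $u_l^\perp$ and normalize them. Those with $i<l$ become orthogonal to those with $i>l$. Each of the two families again satisfies (4.1), with parameters

$$q_i\sqrt{\frac{1-g_{i+1}^2}{1-g_i^2}}\quad(i\le l-2),\qquad q_i\sqrt{\frac{1-g_i^2}{1-g_{i+1}^2}}\quad(i\ge l+1).$$

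Call these parameter vectors $\mathbf q^{<l}$ and $\mathbf q^{>l}$, the *derived vectors* of $\mathbf q$. They depend continuously on $\mathbf q$. Their entries are at most $\frac12$, and are positive exactly when the corresponding $q_i$ is. The link of a vertex $a$ of level $l$ is the spherical join

$$\Sigma(\mathcal P_{<a},\mathbf q^{<l})*\Sigma(\mathcal P_{>a},\mathbf q^{>l}).$$

We define *admissible* vectors by recursion on the number of levels. For at most one level there is no condition. For $n\ge2$ levels, $\mathbf q$ is admissible if all its derived vectors are admissible and no complex $\Sigma(\mathcal P,\mathbf q)$ has a closed geodesic of length at most $2\pi$.

By induction and Lemma 2.3, if $\mathbf q$ is admissible then every $\Sigma(\mathcal P,\mathbf q)$ is CAT(1) and every $X(\mathcal P,\mathbf q)$ is a complete CAT(0) space.

**(II)** We show, by induction on $n$, that admissibility is an open condition. This is a version, uniform in $\mathcal P$, of Moussong's semicontinuity of girth [23].

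Suppose that inadmissible vectors $\mathbf q^k$ converge to an admissible $\mathbf q$. For large $k$ the derived vectors of $\mathbf q^k$ are admissible. So there are complexes $\Sigma_k=\Sigma(\mathcal P_k,\mathbf q^k)$ with CAT(1) vertex links and closed geodesics $\gamma_k$ of length at most $2\pi$.

There is $\rho=\rho(n)\in(0,1)$ such that all arcs of $\gamma_k$ of length at most $\rho$ are minimizing. Indeed, every unit vector has a coordinate $y_a\ge1/n$, and the coordinates are Lipschitz with a constant depending only on $n$. A short arc and all shorter competitors therefore stay in an open star $\{y_a>0\}$. This star is locally isometric to an open subset of the CAT(1) join of $e_a$ with its link, by an injective map, and Lemma 2.3(c) applies. In particular, $\gamma_k$ has length at least $\rho$.

Fix a nonprincipal ultrafilter $\omega$, and let $\mathcal P$ be the ultraproduct of the $\mathcal P_k$. A sequence of points $y_k\in\Sigma_k$ determines a point $y\in\Sigma(\mathcal P,\mathbf q)$: at each level, take the class of the vertices of $y_k$ and the $\omega$-limit of their coordinates. For two such sequences at bounded distance,

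$$d(y,z)=\lim_\omega d(y_k,z_k). \tag{4.4}$$

To see this, note that replacing $\mathbf q^k$ by $\mathbf q$ changes lengths by a factor $1+o(1)$. By Lemma 2.3(a), shortest paths from $y_k$ to $z_k$ may then be taken with boundedly many pieces, and they pass to the limit. Conversely, a path from $y$ to $z$ with finitely many pieces involves finitely many vertices. It lifts to $\mathcal P_k$ for $\omega$-almost all $k$, with endpoints within $o(1)$ of $y_k$ and $z_k$.

By (4.4), the curves $\gamma_k$ converge to a closed geodesic of $\Sigma(\mathcal P,\mathbf q)$ with length in $[\rho,2\pi]$. This is a contradiction.

**(III)** The main step is to add a level. Let $\mathbf q$ be admissible for $n-1\ge1$ levels, with positive entries. We prove by induction on $n$ that $(\mathbf q,0)$ is admissible.

The derived vectors of $(\mathbf q,0)$ are $\mathbf q$, the vectors $\mathbf q^{<l}$, the vectors $(\mathbf q^{>l},0)$, and vectors for at most one level. All of these are admissible by hypothesis or by induction. It remains to exclude short closed geodesics.

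Let $\mathcal P$ be an $n$-lattice and let $\mathcal P'$ consist of its elements of level less than $n$. The space $X'=X(\mathcal P',\mathbf q)$ is CAT(0). For $c$ of level $n$, apply Lemma 4.2 to $\mathcal P_{<c}\subset\mathcal P'$, where $a^I=a\wedge c$. It gives a nonexpansive retraction $\pi_c$ of $X'$ onto $C_c=X(\mathcal P_{<c},\mathbf q)$. Thus $C_c$ is closed and convex in $X'$.

The space $X=X(\mathcal P,(\mathbf q,0))$ is obtained from $X'$ by attaching each product $C_c\times[0,\infty)$ along $C_c$. By Lemma 2.3(d), $X$ is CAT(0), and these products are convex in it.

Suppose that $\Sigma(\mathcal P,(\mathbf q,0))$ has a closed geodesic of length at most $2\pi$. By Lemma 2.3(c), it is an isometrically embedded circle of length $2\pi$. Its cone is a Euclidean plane $\Pi\subset X$ through $o$. Since $\mathbf q$ is admissible, $\Pi$ is not contained in $X'$. So some coordinate $y_c$ of level $n$ does not vanish identically on $\Pi$.

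This coordinate is continuous and positively homogeneous. It is affine on the convex set $C_c\times[0,\infty)$ and zero outside it. Hence $y_c|_\Pi$ is the positive part of a nonzero linear function. The boundary line $\Lambda$ of the half-plane $\{y_c>0\}\cap\Pi$ lies in $C_c$. Let $\xi^+,\xi^-$ be the two unit vectors of $\Lambda$, and let $H$ be the opposite open half-plane.

If another coordinate $y_{c'}$ of level $n$ were positive somewhere on $\Pi$, its half-plane would have to be $H$. Then $\Lambda\subset C_c\cap C_{c'}$. This intersection is either $\{o\}$ or part of the closed star of $c\wedge c'$ in $X'$, contrary to (4.2). Therefore $H\subset X'$.

Let $\gamma:\mathbb R\to H$ be a line parallel to $\Lambda$, parametrized so that $\langle\gamma(t),\xi^\pm\rangle=\pm t$. By (2.4),

$$\langle\pi_c\gamma(t),\xi^\pm\rangle\ge\pm t.$$

By (2.3) and the triangle inequality, $\langle y,\xi^+\rangle+\langle y,\xi^-\rangle\le0$ for every $y$. So both inequalities are equalities. As $\langle\cdot,\xi^+\rangle$ is 1-Lipschitz, $\pi_c$ is isometric on $\gamma$.

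By Lemma 4.2, each coordinate $y_a$ with $a\notin\mathcal P_{<c}$ is constant along $\gamma$. If one of them were positive, $\gamma$ would lie in the closed star of $a$ in $X'$. That star is a closed cone, so it would contain both $\xi^\pm=\lim_{t\to\infty}\gamma(\pm t)/t$, again contrary to (4.2). Thus $\gamma\subset C_c$.

We have shown that $H\subset C_c$. But then $\Pi\subset C_c\times[0,\infty)$, and $y_c$ is affine on all of $\Pi$. The positive part of a nonzero linear function is not affine, so this is the required contradiction.

**(IV)** By (III) and (II), if $\mathbf q$ is admissible with positive entries, then so is $(\mathbf q,q')$ for all sufficiently small $q'>0$. Starting from one level, we obtain such a vector for every $n$. □

**Corollary 4.3.** *For every $s$ there is $\varepsilon\in(0,1]$ with the following property. Let a bipartite graph with sides $\Omega$ and $\Omega'$ contain no complete bipartite subgraph $K_{s,s}$. Then there are a finite-dimensional complete CAT(0) polyhedral cone $X_0$ and unit vectors $e_v\in X_0$, $v\in\Omega\cup\Omega'$, such that:*

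(a) *$\langle e_x,e_\ell\rangle\ge\varepsilon$ whenever $x\in\Omega$ and $\ell\in\Omega'$ are adjacent;*

(b) *if distinct $\ell,\ell'\in\Omega'$ have no common neighbor, no point $y$ has both $\langle y,e_\ell\rangle>0$ and $\langle y,e_{\ell'}\rangle>0$;*

(c) *$\langle e_x,e_{x'}\rangle\le0$ for distinct $x,x'\in\Omega$;*

(d) *every automorphism of the graph preserving its sides induces a surjective isometry that fixes $o$ and permutes the $e_v$ accordingly.*

*Proof.* For $\ell\in\Omega'$, let $\bar\ell$ consist of $\ell$ and its neighbors. Let $\mathcal P$ consist of the singletons of $\Omega$ and all nonempty intersections of one or more sets $\bar\ell$, ordered by inclusion. It is closed under nonempty intersections, and each $\bar\ell$ is maximal.

A chain has at most $s$ members of cardinality at most $s$. A larger member contains $s$ points of $\Omega$. It therefore lies in fewer than $s$ of the sets $\bar\ell$, and it is their intersection. So chains have fewer than $2s$ members. Define $r(a)$ as the largest cardinality of a chain ending at $a$. Then $\mathcal P$ is a $2s$-lattice.

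Take $\mathbf q$ from Theorem 4.1, and put $X_0=X(\mathcal P,\mathbf q)$, $e_x=e_{\{x\}}$, $e_\ell=e_{\bar\ell}$ and $\varepsilon=\prod_iq_i$. Properties (a) and (d) follow from the construction. Property (c) follows from (2.4), applied to the retraction onto the ray through $e_x$.

For (b), let $y\ne o$, and let $w$ be the least vertex with $y_w>0$. The retraction associated with the up-set $\mathcal P_{\ge w}$ fixes the ray through $y$. Since $\bar\ell$ is maximal, it sends $e_\ell$ to $o$ unless $w\subset\bar\ell$. By (2.4), $\langle y,e_\ell\rangle>0$ implies $w\subset\bar\ell$. This cannot hold for two disjoint sets $\bar\ell$ and $\bar\ell'$. □

## 5. Failure of Δ-convergence for Cesàro type means along polynomial and sparse random sequences

A sequence $\{a_n\}$ of integers is *thin* if there is $s$ with the following property. For every $\delta>0$ there are $Q\in\mathbb N$ and a set $E\subset\mathbb N$ of lower density at least $1-\delta$, such that $n\mapsto a_n$ is injective on $E$ and $\{a_n:n\in E\}$ contains no sumset $B+B'$ with

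$$B\subset Q\mathbb Z,\qquad B'\subset\mathbb Z,\qquad|B|=|B'|=s.$$

**Theorem 5.1.** *Every thin sequence is bad.*

*Proof.* Take $\varepsilon$ from Corollary 4.3, with $2s$ in place of $s$. Choose $Q$ and $E$ for $\delta=\varepsilon/8$. Let $E^+$ be the part of $E$ in the intervals $(j!,(j+1)!]$ with $j$ even, and let $E^-=E\setminus E^+$. Both sets have upper density at least $1-\delta$. The sets $A^\pm=\{a_n:n\in E^\pm\}$ are disjoint.

Put $\Omega=\mathbb Z$ and $\Omega'=\{+,-\}\times Q\mathbb Z$, and join $k$ to $(\pm,t)$ when $k-t\in A^\pm$. Among $2s$ vertices of $\Omega'$, some $s$ have the same sign. So thinness excludes $K_{2s,2s}$. Let $X_0$ be given by Corollary 4.3, and let $S$ be the isometry induced by translation by $Q$.

On the CAT(0) product $X=X_0^Q$, define

$$T(y_0,\dots,y_{Q-1})=(y_1,\dots,y_{Q-1},Sy_0),\qquad x=(e_0,\dots,e_{Q-1}).$$

Then $T$ is a surjective isometry fixing the apex, and $T^kx=(e_k,\dots,e_{k+Q-1})$ for all $k\in\mathbb Z$.

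The functions $\Phi^\pm(y)=\langle y_0,e_{(\pm,0)}\rangle$ are continuous and concave on $X$. We have $\Phi^\pm(T^{a_n}x)\ge\varepsilon$ for $n\in E^\pm$, and $\Phi^\pm(T^{a_n}x)\ge-1$ for all $n$. Let $M_N$ be any Cesàro type mean of $T^{a_1}x,\dots,T^{a_N}x$. By (1.2), for each sign there are infinitely many $N$ with

$$\Phi^\pm(M_N)\ge(1-2\delta)\varepsilon-2\delta\ge\varepsilon/2.$$

By Lemma 2.2, a Δ-limit of $\{M_N\}$ would belong to both closed convex sets $\{\Phi^\pm\ge\varepsilon/2\}$. These sets are disjoint by Corollary 4.3(b). □

**Corollary 5.2.** *Let $0<\alpha<1$ and let $L$ be slowly varying. If each $n$ is selected independently with probability $n^{-\alpha}/L(n)\in(0,1]$, the resulting sequence is almost surely bad.*

*Proof.* The selected set $A$ is almost surely infinite, and the probabilities are at most $Kn^{-\alpha/2}$ for some $K$. Fix an integer $u>4/\alpha$. Call a set $\{b_i+c_j-1:1\le i,j\le u\}$, with $b_i,c_j\in\mathbb N$, a *pattern* if it has $u^2$ elements. Since $b+c-1\ge\sqrt{bc}$, the expected number of patterns in $A$ is at most

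$$K^{u^2}\Big(\sum_{b\ge1}b^{-\alpha u/4}\Big)^{2u}<\infty.$$

Almost surely, then, deleting finitely many elements of $A$ destroys all patterns.

Every sumset $B+B'\subset\mathbb N$ with $|B|=|B'|=u^3$ contains a pattern. Indeed, choose $u$ elements of $B$, and then choose $u$ elements of $B'$ greedily so that all sums are distinct. Thus the sequence is thin, with $s=u^3$ and $Q=1$. □

To treat polynomials we count sumsets among their values. We follow the strategy of Ellenberg, Lawrence and Venkatesh [16]: Lemma 2.5 can be iterated at little cost once all relevant subvarieties are known to have large degree.

Let $P\in\mathbb Z[z]$ have degree $m\ge2$, and assume one of the following:

(A) $P$ has at least two distinct critical points;

(B) $P(z)=z^m$.

An *array* is an $s\times s$ matrix $(z_{ij})$ with $P(z_{ij})=b_i+c_j$ for some $b_i$ and $c_j$. It is *nondegenerate* if the $b_i$ are distinct and the $c_j$ are distinct. Let $\mathcal W\subset\mathbb C^{s\times s}$ be the algebraic set of arrays, with the additional equation $z_{11}=1$ in case (B). Degrees and heights refer to the usual embedding of affine space in projective space.

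**Lemma 5.3.** *For some $s\ge2$, the set $\mathcal W$ has $O(N^{1/2})$ nondegenerate rational points of height at most $N$.*

*Proof.*

**(I)** Let $K$ be a field of characteristic zero, let $b_1,\dots,b_v\in K$ be distinct, and let $c$ be transcendental over $K$. If $P(z_i)=b_i+c$ for all $i$, we claim that

$$[K(z_1,\dots,z_v):K(z_1)]\ge2^{v-1}. \tag{5.1}$$

We may assume that $K$ is algebraically closed. Since $[K(z_i):K(c)]=m$ for every $i$, we may also renumber. Give the $\mathbb Q$-vector space $K$ a translation-invariant total order, and arrange that $b_1<\dots<b_v$.

The finite branch points of $K(z_i)/K(c)$ are the values $c=\gamma-b_i$, where $\gamma$ is a critical value of $P$. For the least $\gamma$, this point is not a branch point of any earlier $K(z_{i'})$, nor therefore of their compositum. So $z_i\notin K(z_1,\dots,z_{i-1})$, which proves (5.1).

In the next two steps, $Z\subset\mathcal W$ is an irreducible variety of dimension $k\ge1$ containing a nondegenerate point.

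**(II)** We show that $\deg Z\ge2^{k(k-3)/4}$. Build the function field $\mathbb C(Z)$ by starting with $z_{11}$ and alternately adding a row and a column to the upper left submatrix. The $l$-th stage adds $v\ge l/2$ entries. Their $P$-values have nonzero differences lying in the field already constructed.

So each stage is either algebraic or raises the transcendence degree by exactly one. In the second case, (5.1) gives degree at least $2^{v-1}$ over the field obtained by adjoining just one new entry.

These $k$ entries form a transcendence basis. The projection of $Z$ onto them has degree at least $\prod_{l=1}^k2^{l/2-1}=2^{k(k-3)/4}$, and this is a lower bound for $\deg Z$.

**(III)** We show that, for each $D$, we have $\deg Z>D$ once $s$ is large. Choose $v\ge2$ with $2^{v-1}>D$. Put $w=v(2D+1)^{2(m+1)D}$ and take $s>m^{w(D+1)}$.

Suppose that $\deg Z\le D$. Cutting by hyperplanes through a nondegenerate point, we may assume that $Z$ is a curve. On its smooth projective model, let $H$ be the divisor at infinity. Let $\mathcal L$ be the space of functions with poles bounded by $H$. Then $\deg H\le D$, $\dim\mathcal L\le D+1$, and all $z_{ij}$ belong to $\mathcal L$. Normalize $b_1=0$ and consider

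$$Y=\{(\zeta_1,\dots,\zeta_w)\in\mathcal L^w:P(\zeta_i)-P(\zeta_1)=b_i\text{ for all }i\}.$$

This set is defined by equations of degree at most $m$ in at most $w(D+1)$ variables. It contains $s$ distinct points, given by the columns of the array. By Bézout's inequality it has a component of positive dimension.

Any one coordinate determines a point of $Y$ up to finitely many choices. So we can choose a point of this component at which no $P'(\zeta_i)$ is the zero function. Take a nonzero tangent vector $(\eta_i)\in\mathcal L^w$ there. Then

$$P'(\zeta_1)\eta_1=\dots=P'(\zeta_w)\eta_w=:\eta\ne0.$$

The function $\eta$ has at most $mD$ zeros. If $z^*$ is a critical point of $P$, each zero of $\zeta_i-z^*$ outside $H$ is a zero of $\eta$. Hence the divisor of $\zeta_i-z^*$ is supported in a fixed set of at most $(m+1)D$ points, and its coefficients lie in $[-D,D]$.

By the choice of $w$, there are $v$ indices $i$ for which these divisors coincide, for each of two critical points $z^*,z^{**}$ in case (A), or for $z^*=0$ in case (B). We call them the selected indices. The corresponding $\zeta_i$ are distinct, since the $b_i$ are.

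In case (A), two selected functions satisfy

$$\zeta_i-z^*=\lambda(\zeta_{i'}-z^*),\qquad\zeta_i-z^{**}=\lambda'(\zeta_{i'}-z^{**})$$

with constants $\lambda,\lambda'$. If $\lambda=\lambda'$, then $\lambda=1$ and $\zeta_i=\zeta_{i'}$, which is excluded. So $\lambda\ne\lambda'$, and subtraction shows that $\zeta_{i'}$ is constant. In this case put $\phi=1$. In case (B), the selected $\zeta_i$ are constant multiples of one of them, which we call $\phi$.

In both cases $(z_{ij}/\phi)$ is a nondegenerate array of functions of degree at most $D$. Its parameters $b_i$ in the selected rows have constant differences. By (5.1) with $K=\mathbb C$, a nonconstant entry in these rows would have degree at least $2^{v-1}>D$. So these rows are constant.

It follows that the column parameters have constant differences. Applying (5.1) to each row, we find that every $z_{ij}/\phi$ is constant. In case (B), the equation $z_{11}=1$ makes $\phi$ constant as well. Thus $Z$ is a point, a contradiction.

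**(IV)** Put

$$\theta_k=(k+1)\max\{D,2^{k(k-3)/4}\}^{-1/k}.$$

By dominated convergence, we can fix $D$ with $\sum_{k\ge1}\theta_k<\frac14$. Choose $s$ as in (III).

By induction on $k$, an irreducible $Z\subset\mathcal W$ of dimension $k$ has $O(N^{\theta_1+\dots+\theta_k+k\varepsilon})$ nondegenerate rational points of height at most $N$, with a constant depending only on $s$, $\varepsilon$ and $\deg Z$. This is clear if $k=0$ or if $Z$ has no nondegenerate point.

If $Z$ is not defined over $\mathbb Q$, its rational points lie in its intersection with a distinct conjugate, which has smaller dimension and bounded degree. Otherwise, (II), (III) and Lemma 2.5 cover them by $O(N^{\theta_k+\varepsilon})$ subvarieties of smaller dimension and bounded degree. This completes the induction. Apply the bound to the components of $\mathcal W$, with $\varepsilon=1/(4s^2)$. □

**Corollary 5.4.** *For every $P\in\mathbb Z[z]$ of degree at least two, the sequence $\{P(n)\}$ is bad.*

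*Proof.* We check that it is thin. Throughout, we restrict to $n\ge n_0$, where $n_0$ is large enough that $P$ is injective on this range.

Suppose that $P$ has two distinct critical points. Take $Q=1$, and delete every $n$ that is the largest entry of a nondegenerate array of positive integers. By Lemma 5.3, the remaining set $E$ has density one. A sumset $B+B'\subset P(E)$ with $|B|=|B'|=s$ would give a nondegenerate array with all entries in $E$, which is impossible.

Otherwise $P(z)=\gamma(uz-v)^m+\gamma'$ with $\gamma,\gamma'\in\mathbb Q$, $u\in\mathbb N$ and $v\in\mathbb Z$. Assume $un_0>v$. Consider the nondegenerate arrays for $z^m$ whose entries are positive integers with greatest common divisor one. Call them *primitive*, and let $h(\mathbf z)$ be the largest entry of such an array $\mathbf z$.

Division by $z_{11}$ maps the primitive arrays injectively to rational points of $\mathcal W$, of height $h(\mathbf z)$. By Lemma 5.3, $\sum_{\mathbf z}1/h(\mathbf z)<\infty$.

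Let $Q$ be a prime not dividing the numerator of $\gamma$. Delete every $n$ for which $un-v$ is divisible by $Q$ or by some $h(\mathbf z)\ge Q^{1/m}$. The deleted set has upper density at most

$$u\Big(\frac1Q+\sum_{h(\mathbf z)\ge Q^{1/m}}\frac1{h(\mathbf z)}\Big),$$

which tends to zero as $Q\to\infty$. Let $E$ be the remaining set.

Suppose that $n_{ij}\in E$ and $P(n_{ij})=b_i+c_j$ for $1\le i,j\le s$, with distinct $b_i\in Q\mathbb Z$ and distinct $c_j$. Write $un_{ij}-v=gz_{ij}$ with $g\in\mathbb N$ and $\mathbf z$ primitive. Then $Q$ divides the nonzero integer

$$b_1-b_2=\gamma g^m(z_{11}^m-z_{21}^m).$$

So either $Q\mid g$ or $h(\mathbf z)\ge Q^{1/m}$. In both cases the largest $n_{ij}$ was deleted, a contradiction. □

*Remark* 5.5.

1. By Corollary 4.3(c), any two distinct points of the orbit in Theorem 5.1 make an angle of at least $\pi/2$ at the fixed apex. In a Hilbert space, this alone would force the means of $N$ distinct orbit points to lie within $\|x\|/\sqrt N$ of the fixed point. The failure along the squares is therefore invisible to an estimate of the type (2.9) in [14].

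2. The spaces in Corollary 5.4 cannot be locally compact. In a locally compact complete CAT(0) space, the orbit closure of an isometry with a fixed point is a rotation of a compact abelian group. There the Karcher means along polynomials converge by Weyl's theorem.

3. Theorem 3.1 compares means of an asymptotically nonexpansive mapping. We deduce their convergence only for isometries. We have also not obtained a necessary and sufficient condition for an arbitrary sequence to be good; for instance, the case $a_n=\lfloor n^c\rfloor$ with nonintegral $c>1$ is not decided here.

## References

[1] J. Antezana, E. Ghiglioni, D. Stojanoff, *Ergodic theorem in Hadamard spaces in terms of inductive means*, arXiv:1808.02060.

[2] T. Austin, *A CAT(0)-valued pointwise ergodic theorem*, J. Topol. Anal., **3** (2011), 145–152.

[3] M. Bačák, *Convex Analysis and Optimization in Hadamard Spaces*, De Gruyter, Berlin, (2014).

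[4] J. B. Baillon, *Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert*, C. R. Acad. Sci. Paris Sér. A-B, **280** (1975), 1511–1514.

[5] N. H. Bingham, C. M. Goldie, J. L. Teugels, *Regular Variation*, Cambridge University Press, (1987).

[6] M. Boshernitzan, G. Kolesnik, A. Quas, M. Wierdl, *Ergodic averaging sequences*, J. Anal. Math., **95** (2005), 63–103.

[7] J. Bourgain, *On the maximal ergodic theorem for certain subsets of the integers*, Israel J. Math., **61** (1988), 39–72.

[8] J. Bourgain, *On Λ(p)-subsets of squares*, Israel J. Math., **67** (1989), 291–311.

[9] O. Bousquet, A. Elisseeff, *Stability and generalization*, J. Mach. Learn. Res., **2** (2002), 499–526.

[10] T. Brady, J. McCammond, *Braids, posets and orthoschemes*, Algebr. Geom. Topol., **10** (2010), 2277–2314.

[11] M. R. Bridson, A. Haefliger, *Metric Spaces of Non-positive Curvature*, Springer, Berlin, (1999).

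[12] N. Broberg, *A note on a paper by R. Heath-Brown: "The density of rational points on curves and surfaces"*, J. Reine Angew. Math., **571** (2004), 159–178.

[13] J. Chalopin, V. Chepoi, H. Hirai, D. Osajda, *Weakly modular graphs and nonpositive curvature*, Mem. Amer. Math. Soc., **268** (2020).

[14] S.-S. Chang, C.-F. Wen, J.-C. Yao, *Proximal point algorithms involving Cesàro type mean of asymptotically nonexpansive mappings in CAT(0) spaces*, J. Nonlinear Sci. Appl., **9** (2016), 4317–4328.

[15] T. Eisner, V. Müller, *Power bounded operators and the mean ergodic theorem for subsequences*, arXiv:2001.05804.

[16] J. S. Ellenberg, B. Lawrence, A. Venkatesh, *Sparsity of integral points on moduli spaces of varieties*, arXiv:2109.01043.

[17] T. Haettel, *Lattices, injective metrics and the K(π,1) conjecture*, arXiv:2109.07891.

[18] T. Haettel, N. Hoda, H. Petyt, *$\ell^p$ metrics on cell complexes*, arXiv:2302.03801.

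[19] H. Khatibzadeh, H. Pouladi, *A mean ergodic theorem for affine nonexpansive mappings in nonpositive curvature metric spaces*, An. Ştiinţ. Univ. Ovidius Constanţa Ser. Mat., **29** (2021), 111–125.

[20] H. Khatibzadeh, H. Pouladi, *A mean ergodic theorem for nonexpansive mappings in Hadamard spaces*, arXiv:2005.08251.

[21] T. Liimatainen, *Optimal Riemannian metric for a volumorphism and a mean ergodic theorem in complete global Alexandrov nonpositively curved spaces*, Contemp. Math., **584** (2012), 163–178.

[22] Y. Lim, M. Pálfia, *Weighted deterministic walks for the least squares mean on Hadamard spaces*, Bull. Lond. Math. Soc., **46** (2014), 561–570.

[23] G. Moussong, *Hyperbolic Coxeter groups*, Ph.D. thesis, The Ohio State University, (1988).

[24] V. Müller, Y. Tomilov, *Quasisimilarity of power bounded operators and Blum–Hanson property*, J. Funct. Anal., **246** (2007), 385–399.

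[25] T. Shimizu, W. Takahashi, *Strong convergence theorem for asymptotically nonexpansive mappings*, Nonlinear Anal., **26** (1996), 265–272.

[26] K.-T. Sturm, *Probability measures on metric spaces of nonpositive curvature*, Contemp. Math., **338** (2003), 357–390.

[27] R. C. Vaughan, *The Hardy–Littlewood Method*, 2nd ed., Cambridge University Press, (1997).
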